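# A SHARP LOWER-TAIL ESTIMATE FOR NORMS OF RANDOM POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that a random polynomial has a small uniform or integral-uniform norm. The polynomial is built on a real Bessel system, normalized in $L_2$ and bounded in $L_r$ for some $r>2$. Its random coefficients are independent and standardized, with bounded moments of order $r$. Kashin, Tzafriri and Grigoriev obtained bounds of power type in this setting. We prove an exponential bound. For large levels up to $\sqrt{2\log D}$, where $D$ is an effective dimension, and for a sufficiently large parameter of the norm, its exponent is asymptotically that of $D$ independent Gaussian variables. This exponent cannot be improved in the class. We also obtain the best leading constant in the lower estimate for the expected norm.

## 1. INTRODUCTION

Let $\{f_i\}_1^n$ be functions on a probability space $(X,\mu)$, and let $\{\xi_i\}_1^n$ be independent random variables on $(\Omega,\mathsf P)$. We ask how rarely the polynomial
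$$F(\omega,x)=\sum_{i=1}^n a_i\xi_i(\omega)f_i(x),\qquad \sum_{i=1}^n a_i^2=1,\tag{1}$$
is small as a function of $x$. All functions and coefficients in this paper are real.

For trigonometric polynomials with random signs, Salem and Zygmund [17] found the order of the uniform norm, and Halász [9] found its asymptotic value. Kashin and Tzafriri [11] extended the lower estimate to general systems. They also introduced the *integral-uniform norm*
$$\|f\|_{m,\infty}:=\int_{X^m}\max_{j\le m}|f(x_j)|\,d\mu^m=\int_0^\infty\big(1-(1-\lambda_f(s))^m\big)\,ds,\tag{2}$$
where $\lambda_f(s):=\mu\{|f|>s\}$. For $m=\infty$ we take it to be $\|f\|_\infty$. Grigoriev [7] treated all $m$ and allowed the Bessel constant to grow. His later paper [8] records a version with moments of order $2+\varepsilon$, and also treats systems normalized in $L_1$, which we do not consider. These works use the second moment method, and their exceptional probabilities decay like a power.

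For Gaussian coefficients more is known. Let $g$ be a standard normal variable and put
$$Q(t):=\mathsf P\{|g|>t\}=\sqrt{2/\pi}\;t^{-1}e^{-t^2/2}\big(1+O(t^{-2})\big).\tag{3}$$
If the $\xi_i$ are standard normal, the $f_i$ are orthonormal and the $a_i$ are equal, the Brascamp–Lieb inequality compares $\|F\|_\infty$ with a maximum of $n$ independent normal variables; cf. [18]. Lopes and Yao [14] give a sharp bound of power type for Gaussian vectors with bounded correlations. Invariance principles for polytopes, such as [10], have additive errors, so they do not transfer exponentially small probabilities to other coefficients.

We show that the Gaussian bound survives, with the same leading constant in the exponent, under the hypotheses of [7]. With $D$ defined in (4) below, we prove
$$\mathsf P\{\|F\|_{m,\infty}\le t\}\le\exp\big(-(1-o(1))\,D\,Q(t)\big)$$
when $t\to\infty$, $t\le\sqrt{2\log D}$ and $mQ(t)/\log t\to\infty$. The $\xi_i$ need not be bounded, symmetric or identically distributed.

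Section 2 contains the statements and their proof. Section 3 shows that the exponent is best possible, and that the condition on $m$ is necessary apart from the factor $\log t$. Section 4 gives three applications.

## 2. THE LOWER ESTIMATES

Fix $r>2$ and $M\ge1$. We assume:

**(a)** $\|f_i\|_2=1$ and $\|f_i\|_r\le M$ for all $i$;

**(b)** $\|\sum c_if_i\|_2\le B(\sum c_i^2)^{1/2}$ for all real $c_i$;

**(c)** the $\xi_i$ are independent, $\mathsf E\xi_i=0$, $\mathsf E\xi_i^2=1$ and $\mathsf E|\xi_i|^r\le M^r$.

The number $B\ge1$ is arbitrary. Put
$$R:=\Big(\sum a_i^4\Big)^{-1},\qquad D:=R/B^2.\tag{4}$$
For an orthonormal system with equal $a_i$ we can take $D=n$.

Theorem 1 of [7] concerns $r=3$ and $B=MR^p$ with $0\le p<1/2$. With $P=\min(m,R)+1$, it states that
$$\mathsf P\big\{\|F\|_{m,\infty}\le C_1'\sqrt{\log P}\big\}\le C_2'P^{-q'},\qquad \mathsf E\|F\|_{m,\infty}\ge C_3'\sqrt{\log P},\tag{5}$$
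for some positive $q'(p)$ and $C_j'(p,M)$. It is remarked in [8] that any $q'<(1-2p)/2$ can be reached. Our main result is the following.

**Theorem 1.** *Assume (a)–(c). Let $2\le t\le\sqrt{2\log D}$, let $m\in\mathbb N\cup\{\infty\}$, and let $h\in L_1(X)$ be non-random. Then*
$$\mathsf P\{\|h+F\|_{m,\infty}\le t\}\le\exp\big(-(1-C\Delta_m)DQ(t)\big),\qquad \Delta_m:=\frac1{\sqrt t}+\Big(\frac{\log t}{mQ(t)}\Big)^{1/2},\tag{6}$$
*where $C$ depends only on $M$ and $r$.*

**Corollary 1.** *Assume (a)–(c) and put $P_*=\min(m,D)$. If $0<\kappa<1$ and $P_*\ge P_0(\kappa,M,r)$, then*
$$\mathsf P\big\{\|F\|_{m,\infty}\le\sqrt{2\kappa\log P_*}\big\}\le\exp\Big(-\frac{D}{2P_*^{\kappa}\sqrt{\log P_*}}\Big).\tag{7}$$
*If $P_*\ge3$, then*
$$\mathsf E\|F\|_{m,\infty}\ge\sqrt{2\log P_*}-C(M,r)\frac{\log\log P_*}{\sqrt{\log P_*}}.\tag{8}$$

For (7), take $t^2=2\kappa\log P_*$. As $P_*\to\infty$, we have $\Delta_m\to0$ and $Q(t)\sim P_*^{-\kappa}(\pi\kappa\log P_*)^{-1/2}$. For (8) we may assume $P_*$ large. Take $t^2=2\log P_*-2\log\log P_*$. Then $P_*Q(t)\asymp\sqrt{\log P_*}$ and $\Delta_m\to0$, so the expectation is at least $t(1-e^{-c\sqrt{\log P_*}})$.

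In the setting of (5) we have $D=R^{1-2p}/M^2$. Thus, for large $P$, both $C_1'$ and $C_3'$ can be any number below $\sqrt{2(1-2p)}$, whatever $M$ is. The factor $P^{-q'}$ is replaced by $\exp(-P^{c})$ with some $c>0$. Moreover, for a fixed large $m$ the bound (7) is exponentially small in $D$, whereas the bound (5) does not tend to zero.

Theorem 1 follows from an estimate for the distribution function.

**Theorem 2.** *Assume (a)–(c). Let $2\le t\le\sqrt{2\log D+2}$, let $\varepsilon\ge0$, and let $h$ be a non-random measurable function. With $\Delta:=t^{-1/2}+\varepsilon^{1/2}$ and $C=C(M,r)$,*
$$\mathsf P\{\lambda_{h+F}(t)\le\varepsilon Q(t)\}\le\exp\big(-(1-C\Delta)DQ(t)\big).\tag{9}$$

We shall often use the following consequence of (3) for large $t$:
$$Q(s)/Q(t)=(1+O(1/t))\,e^{(t^2-s^2)/2},\qquad |s-t|\le3.\tag{10}$$

**Deduction of Theorem 1.** By enlarging $C$ we may assume that $t$ is large. Put $s=t+t^{-2}$. If $\|f\|_{m,\infty}\le t$ and $m<\infty$, then (2) gives $t\ge s(1-e^{-m\lambda_f(s)})$. Hence
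$$\lambda_f(s)\le m^{-1}\log(t^3+1)\le4m^{-1}\log t.$$
For $m=\infty$ we have $\lambda_f(s)=0$. Apply Theorem 2 at the level $s$ with $\varepsilon=4\log t/(mQ(s))$, and use (10). $\square$

The main part of the proof of Theorem 2 is a finite-dimensional statement. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure.

**Proposition 1.** *There are absolute constants $t_0$ and $C$ with the following property. Let $t\ge t_0$, and let the unit vectors $u_j=(u_{ji})_{i\le n}\in\mathbb R^n$, $j\le N$, satisfy*

(i) $|\langle u_j,u_k\rangle|\le1-t^{-1/2}$ *for* $j\ne k$;

(ii) $|\sum c_ju_j|^2\le e^{8t}\sum c_j^2$ *for all real* $c_j$;

(iii) $|u_{ji}|\le\delta:=\exp(-t^{3/2})$ *for all* $j,i$.

*Let $\eta\in\mathbb R^n$ have independent coordinates with mean $0$, variance $1$ and $|\eta_i|\le K:=4e^t$. Then, for all real $h_j$ and all $t_j\in[t-2,t+2]$,*
$$\mathsf P\big\{|h_j+\langle u_j,\eta\rangle|\le t_j\text{ for all }j\big\}\le\exp\Big(-(1-C/t)\sum_jQ(t_j)\Big).\tag{11}$$

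**Proof of Proposition 1.** In Steps 1–5 all constants are absolute and $t$ is large. By duality, (ii) gives
$$\sum_j\langle u_j,y\rangle^2\le e^{8t}|y|^2.\tag{12}$$

**Step 1.** We begin with a form of Lindeberg's replacement argument. For its usual application to logarithms of sums of exponentials, see [6]. Here the error is placed inside each exponential, so no additive error remains.

**Lemma.** *Let $\eta_1,\dots,\eta_n$ be independent, with mean $0$, variance $1$ and $|\eta_i|\le K$. Let $\alpha\ne0$ be a finitely supported positive measure on $\mathbb R^n$. Then, with an absolute constant $C_0$ and $\|v\|_3^3=\sum|v_i|^3$,*
$$\mathsf E\Big(\int e^{\langle v,\eta\rangle}d\alpha(v)\Big)^{-1}\le\int\Big(\int e^{\langle v,y\rangle-C_0K^3\|v\|_3^3}\,d\alpha(v)\Big)^{-1}d\gamma(y).$$

*Proof.* The coordinates can be replaced one at a time with the others fixed, so we may take $n=1$. Note that $K\ge1$. Call $v$ *small* if $K|v|\le c_0$, and *large* otherwise; the constant $c_0\in(0,1]$ is chosen below. Put
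$$\Phi(y)=\int_{\rm small}e^{vy}d\alpha+\int_{\rm large}e^{-K|v|}d\alpha,\qquad \Psi(y)=\int e^{vy-C_0K^3|v|^3}d\alpha.$$
Rescale $\alpha$ so that $\Phi(0)=1$, and put $b=K^3\int_{\rm small}|v|^3d\alpha$. Then
$$\Phi(\eta)\le\int e^{v\eta}d\alpha,\qquad e^{-|y|/K}\le\Phi(y)\le e^{|y|/K}.$$
By Hölder's inequality,
$$|\Phi^{(k)}|/\Phi\le\Big(\Phi^{-1}\int_{\rm small}|v|^3e^{vy}d\alpha\Big)^{k/3},\qquad k=1,2,3.$$
Since $(1/\Phi)'''=-\Phi'''/\Phi^2+6\Phi'\Phi''/\Phi^3-6(\Phi')^3/\Phi^4$, we get $|(1/\Phi)'''(y)|\le13bK^{-3}e^{3|y|/K}$. The first two moments of $\eta$ and $g$ agree, so Taylor's formula gives
$$\mathsf E\,\Phi(\eta)^{-1}\le\mathsf E\,\Phi(g)^{-1}+C_1b,$$
where $C_1$ does not depend on $c_0$ or $C_0$.

By convexity, $1/\Psi\ge1/\Phi+(\Phi-\Psi)/\Phi^2$. It therefore suffices to prove
$$\mathsf E\big[(\Phi(g)-\Psi(g))/\Phi(g)^2\big]\ge C_1b.$$
Write the numerator as an integral with respect to $\alpha$. Put $z=K|v|$ and $c_1=\mathsf Ee^{-3|g|}$. Choose $c_0$ with $c_0^3\le c_1/(2C_1)$, and let $C_0\ge c_0^{-3}$. A small $v$ contributes at least
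$$c_1\big(1-e^{-C_0z^3}\big)\ge c_1z^3/(2c_0^3)\ge C_1z^3.$$
A large $v$ contributes at least $c_1e^{-z}-2\exp((z+2)^2/2-C_0z^3)$. This is nonnegative for all $z>c_0$ once $C_0$ is large enough. $\square$

**Step 2.** Put $\theta=t^4$, $\tau_j=t_j+t^{-2}$, and
$$V_j(s)=\log\sum_{\sigma\in\{-1,0,1\}}e^{\theta(\sigma s-|\sigma|\tau_j)},\qquad p_j(s)=1-e^{-V_j(s)}.$$
Let $\sigma$ be random, with probabilities proportional to the three summands. Then $p_j(s)$ is the probability that $\sigma\neq0$, while $V_j'=\theta\,\mathsf E\sigma$ and $V_j''=\theta^2\operatorname{Var}\sigma$. Thus $V_j$ is even, $0\le V_j''\le\theta^2p_j$, and
$$p_j(s)\le V_j(s)\le2e^{-t^2}\quad(|s|\le t_j),\qquad p_j(s)\ge1-e^{-t^2}\quad(|s|\ge t_j+2t^{-2}).\tag{13}$$

For $\sigma\in\{-1,0,1\}^N$ put $v_\sigma=\theta\sum_j\sigma_ju_j$. Define
$$H(y)=\sum_jV_j(\langle u_j,y\rangle)=\log\sum_\sigma\exp\Big(\langle v_\sigma,y\rangle-\theta\sum_j|\sigma_j|\tau_j\Big),$$
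$$\widetilde H(h,y)=\log\sum_\sigma\exp\Big(\langle v_\sigma,y\rangle+\theta\sum_j(\sigma_jh_j-|\sigma_j|\tau_j)-C_0K^3\|v_\sigma\|_3^3\Big).$$
Write $\widetilde H(y)=\widetilde H(0,y)$, $Z=\int e^{-H}d\gamma$ and $\widetilde Z=\int e^{-\widetilde H}d\gamma$.

The function $\widetilde H(h,y)$ is jointly convex and even. By Prékopa's theorem [16], marginals of log-concave functions are log-concave. Hence $\int e^{-\widetilde H(h,y)}d\gamma(y)$ is even and log-concave in $h$, and is largest at $h=0$. By (13) and the Lemma, the probability in (11) is at most
$$\exp(2Ne^{-t^2})\;\mathsf E\exp\Big(-\sum_jV_j(h_j+\langle u_j,\eta\rangle)\Big)\le\exp(2Ne^{-t^2})\,\widetilde Z.\tag{14}$$
We shall estimate $Z$, and then $\widetilde Z/Z$.

For a smooth even convex function $G$ on a Euclidean space, let $\nu_G$ be the probability measure proportional to $e^{-G}\gamma$. Each one-dimensional marginal of $\nu_G$ has an even log-concave density with respect to the Gaussian measure. This density is nonincreasing on $[0,\infty)$, so
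$$\nu_G\{|\langle w,y\rangle|>s\}\le Q(s/|w|)\le e^{-s^2/(2|w|^2)},\qquad s>0.\tag{15}$$
By the Bakry–Émery criterion [2], $\nu_G$ also satisfies the Poincaré and logarithmic Sobolev inequalities
$$\operatorname{Var}_{\nu_G}\psi\le\int|\nabla\psi|^2d\nu_G,\qquad \int\varphi\log\varphi\,d\nu_G\le\frac12\int|\nabla\log\varphi|^2\varphi\,d\nu_G,\tag{16}$$
for bounded $C^1$ functions $\psi$ and smooth positive probability densities $\varphi$.

**Step 3.** We prove that
$$\log Z\le-(1-C/t)\sum_kQ(t_k).\tag{17}$$
Let $H_k(y)=\sum_{j\le k}V_j(\langle u_j,y\rangle)$ and $Z_k=\int e^{-H_k}d\gamma$, with $Z_0=1$. Fix $k$ and put
$$\phi(s)=\int_{u_k^\perp}e^{-H_{k-1}(z+su_k)}d\gamma(z),\qquad s_0=t+3.$$
The function $\phi$ is even and log-concave. Therefore, by (13),
$$1-\frac{Z_k}{Z_{k-1}}=\frac{\mathsf E\,p_k(g)\phi(g)}{\mathsf E\,\phi(g)}\ge\frac{\phi(s_0)}{\phi(0)}(1-e^{-t^2})\big(Q(t_k+2t^{-2})-Q(s_0)\big).\tag{18}$$

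Let $\nu'$ be the measure $\nu_G$ on $u_k^\perp$, where $G$ is the restriction of $H_{k-1}$. Put $\rho_j=\langle u_j,u_k\rangle$ and $Y_j=\langle u_j,z\rangle$. By symmetry, $V_j'(Y_j)$ has $\nu'$-mean zero. Jensen's inequality and Taylor's formula give
$$\begin{aligned}\log\frac{\phi(0)}{\phi(s_0)}&\le\sum_{j<k}\int\big(V_j(Y_j+s_0\rho_j)-V_j(Y_j)\big)d\nu'\\&\le\theta^2s_0^2\sum_{j<k}\rho_j^2\Big(\nu'\{|Y_j|>t_j-s_0|\rho_j|\}+2e^{-t^2}\Big).\end{aligned}$$
Put $\kappa_j=1-|\rho_j|$, so that $\kappa_j\ge t^{-1/2}$ by (i). Then $t_j-s_0|\rho_j|\ge t\kappa_j-5\ge t\kappa_j/2$. The projection of $u_j$ onto $u_k^\perp$ has squared length at most $2\kappa_j$. By (15), each probability above is at most $\exp(-t^{3/2}/16)$.

Also $\sum\rho_j^2\le e^{8t}$ by (12). Hence $\log(\phi(0)/\phi(s_0))\le1/t$. By (10), the right side of (18) is at least $(1-C/t)Q(t_k)$. Multiplying the resulting bounds for $Z_k/Z_{k-1}$ proves (17).

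**Step 4.** Let $y$ have the law $\nu:=\nu_H$. Given $y$, choose $\sigma$ with probability proportional to its summand in $e^{H(y)}$. The $\sigma_j$ are then conditionally independent, and $\mathsf E(v_\sigma\mid y)=\nabla H(y)$. With $q:=e^{-t^2/2}$, we claim that
$$\mathsf E\|v_\sigma\|_3^3\le e^{Ct}Nq\delta.\tag{19}$$

Write $p_j$ for $p_j(\langle u_j,y\rangle)$. By (13) and (15), $\mathsf Ep_j\le e^{Ct}q$.

Suppose that $|\langle u_j,u_k\rangle|\le1/3$, so that $|u_j\pm u_k|^2\le8/3$. If both $|\langle u_j,y\rangle|$ and $|\langle u_k,y\rangle|$ exceed $t-2$, then one of $|\langle u_j\pm u_k,y\rangle|$ exceeds $2(t-2)$. Hence (13) and (15) give $\mathsf Ep_jp_k\le e^{Ct}q^{3/2}$ for such pairs. By (12), there are at most $9Ne^{8t}$ other pairs $(j,k)$, the diagonal included.

Put $S_i=\sum_ju_{ji}^2p_j$. By (iii) and (12),
$$\sum_iu_{ji}^2u_{ki}^2\le\delta^2,\qquad \sum_{j,k}\sum_iu_{ji}^2u_{ki}^2=\sum_i\Big(\sum_ju_{ji}^2\Big)^2\le Ne^{8t}.$$
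Consequently,
$$\sum_i\mathsf ES_i\le e^{Ct}Nq,\qquad\sum_i\mathsf ES_i^2\le e^{Ct}N(q^{3/2}+q\delta^2).$$
Since $q^{1/2}\le\delta^2$, the Cauchy–Schwarz inequality gives
$$\sum_i\mathsf E\big(S_i^{3/2}+\delta S_i\big)\le e^{Ct}Nq\delta.\tag{20}$$

Rosenthal's inequality (see [4]) states that, for independent centered $X_j$,
$$\mathsf E\Big|\sum X_j\Big|^3\le C\Big(\sum\mathsf EX_j^2\Big)^{3/2}+C\sum\mathsf E|X_j|^3.$$
Applied conditionally on $y$, it gives
$$\mathsf E|(v_\sigma)_i-\partial_iH(y)|^3\le C\theta^3\,\mathsf E(S_i^{3/2}+\delta S_i).\tag{21}$$

It remains to treat $\psi=\partial_iH$. This function is odd and bounded, so $\psi|\psi|^{1/2}$ has $\nu$-mean zero. The Poincaré and Hölder inequalities give
$$\mathsf E|\psi|^3\le\tfrac94\mathsf E|\psi||\nabla\psi|^2\le\tfrac94(\mathsf E|\psi|^3)^{1/3}(\mathsf E|\nabla\psi|^3)^{2/3}.$$
By (ii), $|\nabla\psi|^2=|\sum_jV_j''u_{ji}u_j|^2\le e^{8t}\theta^4S_i$. Thus $\mathsf E|\partial_iH|^3\le e^{Ct}\mathsf ES_i^{3/2}$. Together with (20) and (21), this proves (19).

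**Step 5.** We have $e^{\widetilde H-H}=\mathsf E(e^{-C_0K^3\|v_\sigma\|_3^3}\mid y)$. Hence $\widetilde H\le H$, and Jensen's inequality and (19) give
$$\int(H-\widetilde H)\,d\nu\le e^{Ct}Nq\delta.$$
By (12), the Hessian of $H$ has norm at most $L:=\theta^2e^{8t}$. Since $\widetilde H$ is convex, for all $y$ and $w$ we have
$$\widetilde H(y)+\langle\nabla\widetilde H(y),w\rangle\le H(y+w)\le H(y)+\langle\nabla H(y),w\rangle+\tfrac L2|w|^2.$$
The choice $w=(\nabla\widetilde H-\nabla H)/L$ shows that $|\nabla H-\nabla\widetilde H|^2\le2L(H-\widetilde H)$.

Apply the logarithmic Sobolev inequality for $\nu_{\widetilde H}$ to the density $d\nu/d\nu_{\widetilde H}=e^{\widetilde H-H}\widetilde Z/Z$. It gives
$$\log\frac{\widetilde Z}{Z}\le\int(H-\widetilde H)d\nu+\frac12\int|\nabla H-\nabla\widetilde H|^2d\nu\le(1+L)\int(H-\widetilde H)d\nu.$$
By (14) and (17), the logarithm of the probability in (11) is therefore at most
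$$2Nq^2+e^{Ct}Nq\delta-(1-C/t)\sum_jQ(t_j).$$
Since $Q(t_j)\ge e^{-Ct}q$ and $\delta=\exp(-t^{3/2})$, the first two terms together are at most $t^{-1}\sum_j Q(t_j)$. Proposition 1 is proved. $\square$

**Proof of Theorem 2.** From now on constants may depend on $M$ and $r$. We may assume that $t$ is large and $\Delta\le1$, since otherwise (9) is trivial for large $C$. Put $\Lambda=DQ(t)$. The restriction on $t$ gives
$$R\ge D\ge e^{t^2/2-1},\qquad\Lambda\ge c/t.\tag{22}$$

**Step 6.** We reduce to bounded coefficients. Let
$$J=\{i:\ a_i^2\le e^t/R,\ |\xi_i|\le e^t\}.$$
The indices with $a_i^2>e^t/R$ contribute at most $e^{-t}$ to $\sum a_i^2$. Also $\mathsf P\{|\xi_i|>e^t\}\le e^{-2t}$. Hoeffding's inequality for $\sum a_i^2\mathbf 1_{\{|\xi_i|>e^t\}}$, together with (22), gives
$$\mathsf P\Big\{\sum_{i\in J}a_i^2<1-3e^{-t}\Big\}\le\exp(-2Re^{-2t})\le e^{-t-\Lambda}.\tag{23}$$

Condition on a value of $J$ outside this event, and on all $\xi_i$ with $i\notin J$. The remaining $\xi_i$ are independent, each conditioned on $|\xi_i|\le e^t$. By (c), their variances are $s_i^2=1+O(e^{-ct})$. Centering them and dividing by $s_i$ gives variables $\eta_i$ as in Proposition 1. With $b_i=a_is_i$, the function $h+F$ takes the form
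$$G(x)=h'(x)+\langle U(x),\eta\rangle,\qquad U(x)=(b_if_i(x))_{i\in J},$$
where $h'$ is now fixed and
$$\sum b_i^2=1+O(e^{-ct}),\qquad\sum b_i^4\le\frac{1+Ce^{-ct}}R,\qquad b_i^2\le\frac{2e^t}R.$$
It suffices to prove the conditional estimate
$$\mathsf P\{\lambda_G(t)\le\varepsilon Q(t)\}\le(1-2e^{-t})^{-1}e^{-(1-C\Delta)\Lambda}.\tag{24}$$
Indeed, (23) and (24) bound the probability in (9) by $\exp(4e^{-t}-(1-C\Delta)\Lambda)$, and $4e^{-t}\le\Delta\Lambda$ by (22).

**Step 7.** Put $\ell(x)=|U(x)|$. By (a) and Minkowski's inequality,
$$\int\ell^2d\mu=1+O(e^{-ct}),\qquad\|\ell\|_r\le2M.\tag{25}$$
By (b), and by (a) for the second estimate,
$$\int\langle U(x),y\rangle^2d\mu\le\frac{2e^t}D|y|^2,\qquad \iint\langle U(x),U(x')\rangle^2d\mu^2\le B^2\sum b_i^4\le\frac{1+Ce^{-ct}}D.\tag{26}$$
Moreover, $\int\max_i|b_if_i|^rd\mu\le M^r\sum|b_i|^r\le e^{-ct^2}$ by (22). Hence the set
$$X_1=\{x:\ \max_i|b_if_i(x)|\le\delta/2,\ \ \ell(x)\le e^{t/5}\}$$
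has measure at least $1-e^{-ct}$. On $X_0=\{x\in X_1:\ell(x)\ge1-1/t\}$ define
$$u(x)=\frac{U(x)}{\ell(x)},\qquad t(x)=\max\Big(\frac t{\ell(x)},\,t-1\Big),\qquad w(x)=\frac{Q(t(x))}{Q(t)}.$$
Outside $X_0$ put $u=0$ and $w=0$. On $X_0$ the vector $u(x)$ satisfies (iii), and $t(x)\in[t-1,t+2]$. By (10), $0\le w\le e^t$.

We claim that on $X_1$
$$\sqrt w\ge(1-C/t)\Big(1+\frac{t^2}4(\ell^2-1)\Big).\tag{27}$$
There are three cases.

- If $\ell<1-1/t$, the right side is negative.
- If $1-1/t\le\ell\le t/(t-1)$, then (10) gives $\sqrt w\ge(1-C/t)\exp(\frac{t^2}4(1-\ell^{-2}))$. The function $\zeta\mapsto\exp(\frac{t^2}4(1-1/\zeta))$ is convex on $(0,t^2/8]$, so there it lies above its tangent at $\zeta=1$.
- If $t/(t-1)<\ell\le e^{t/5}$, then $\sqrt w\ge ce^{t/2}$, while the right side is at most $t^2e^{2t/5}$.

Let $A\subset X$ be any measurable set with $\mu A\ge1-Q(t)$, and let $\mu_A$ be the normalized restriction of $\mu$ to $A$. By (25) and Hölder's inequality, the integral of $\ell^2$ outside $A\cap X_1$ is $O(e^{-ct})$. Integrating (27) over $A\cap X_1$, we obtain
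$$\int\sqrt w\,d\mu_A\ge1-C/t.\tag{28}$$

**Step 8.** Put $N=\lceil D/\Delta\rceil$, so that $N\le2D/\Delta\le2\sqrt t\,D$. Call $(x_1,\dots,x_N)\in X^N$ *good* if there is a set $I$ of indices such that the points $x_j$, $j\in I$, lie in $X_0$, their vectors $u(x_j)$ satisfy (i) and (ii), and
$$\sum_{j\in I}w(x_j)\ge(1-C_*\Delta)D.$$
Let $\mathcal G$ be the set of good tuples. We show that, for a suitable $C_*=C_*(M,r)$,
$$\mu_A^N(\mathcal G)\ge1-2e^{-t}\qquad\text{whenever }\mu A\ge1-Q(t).\tag{29}$$

Let the $x_j$ be independent with the law $\mu_A$. Join $j\ne k$ by an edge if $|\langle u(x_j),u(x_k)\rangle|>1-t^{-1/2}$. An edge forces $|\langle U(x_j),U(x_k)\rangle|\ge1-Ct^{-1/2}$. By (26), its probability is at most $(1+Ct^{-1/2})/D$.

Let $d_j$ be the degree of $j$, and let $W$ be the largest value of $\sum_{j\in I}w(x_j)$ over sets $I$ containing no edge. We use the Caro–Wei argument (see [1]): order the vertices at random, and keep those that precede all their neighbours. It shows that $W\ge\sum_j w(x_j)/(1+d_j)$. By the Cauchy–Schwarz inequality and (28),
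$$\mathsf EW\ge\frac{N\big(\mathsf E\sqrt{w(x_1)}\big)^2}{1+\mathsf Ed_1}\ge\frac{1-C/t}{N^{-1}+(1+Ct^{-1/2})D^{-1}}\ge(1-C\Delta)D.$$
Changing one point changes $W$ by at most $e^t$. The Efron–Stein inequality [4] therefore gives $\operatorname{Var}W\le Ne^{2t}$. By Chebyshev's inequality and (22),
$$W\ge\mathsf EW-D/t\quad\text{with probability at least }1-e^{-t}.\tag{30}$$

To obtain (ii) we use the factorization method of Bourgain and Tzafriri [5]. Put
$$\Gamma=\max_{\pm}\Big|\sum_j\pm u(x_j)\Big|=\sup_{|y|\le1}\sum_j|\langle u(x_j),y\rangle|.$$
Symmetrization and the contraction principle [12], followed by (26), give
$$\mathsf E\Gamma\le N\sup_{|y|\le1}\int|\langle u,y\rangle|\,d\mu_A+4\sqrt N\le2N\sqrt{e^t/D}+4\sqrt N\le e^t\sqrt N.$$
Hence
$$\Gamma\le e^{2t}\sqrt N\quad\text{with probability at least }1-e^{-t}.\tag{31}$$
By the little Grothendieck theorem [15], there are $\beta_j\ge0$ with $\sum\beta_j=1$ such that
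$$\Big|\sum c_ju(x_j)\Big|^2\le\frac\pi2\,\Gamma^2\sum\beta_jc_j^2\qquad\text{for all real }c_j.$$

Suppose that the events in (30) and (31) both occur. Take a set attaining $W$, and delete the indices with $x_j\notin X_0$ or $\beta_j>e^{3t}/N$. The weight lost is at most $Ne^{-3t}e^t\le D/t$. The remaining vectors satisfy (i). They also satisfy (ii), because $\frac\pi2e^{7t}\le e^{8t}$. This proves (29).

**Step 9.** Let $A(\eta)=\{x:|G(x)|\le t\}$. If $x\in X_0\cap A(\eta)$, then
$$|h'(x)/\ell(x)+\langle u(x),\eta\rangle|\le t(x).$$
So, for each fixed good tuple, Proposition 1 applied to the indices in $I$ gives
$$\mathsf P\{x_1,\dots,x_N\in A(\eta)\}\le e^{-(1-C\Delta)\Lambda}.$$
The set $\mathcal G$ does not depend on $\eta$. By Fubini's theorem,
$$\mathsf E\,\mu^N\big(\mathcal G\cap A(\eta)^N\big)\le e^{-(1-C\Delta)\Lambda}.$$

On the other hand, suppose that $\lambda_G(t)\le\varepsilon Q(t)$. Since $\varepsilon\le\Delta^2\le1$, the estimate (29) applies to $A(\eta)$, and
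$$\mu^N\big(\mathcal G\cap A(\eta)^N\big)\ge(1-2e^{-t})(1-\varepsilon Q(t))^N\ge(1-2e^{-t})e^{-4\Delta\Lambda}.$$
The last two displays imply (24). Theorems 2 and 1 are proved. $\square$

## 3. UPPER ESTIMATES AND SHARPNESS

Let $D$ be a power of two and let $k\ge1$. Form $\{f_i\}_1^n$, $n=kD$, by repeating each of the first $D$ Walsh functions $k$ times, and let $a_i=n^{-1/2}$. Then $|f_i|=1$, $B=\sqrt k$ and $R=n$, so $D$ agrees with (4).

**Theorem 3.** *For this system the following statements hold.*

1. *If the $\xi_i$ are standard normal, then for all $m$ and $t>0$*
$$\mathsf P\{\|F\|_{m,\infty}\le t\}\ge\mathsf P\{\|F\|_\infty\le t\}=(1-Q(t))^D.$$
*For independent copies of any fixed variable satisfying (c), the equality holds in the limit $k\to\infty$.*

2. *If the $\xi_i$ are standard normal or are random signs, then $\mathsf E\|F\|_{m,\infty}\le\sqrt{2\log(2P_*)}$.*

3. *There is an absolute $c>0$ with the following property. If the $\xi_i$ are standard normal, and $t\ge2$ and $m$ are fixed with $mQ(t)\le c$, then $\mathsf P\{\|F\|_{m,\infty}\le t\}\to1$ as $D\to\infty$.*

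**Proof.** The polynomial is constant on each of $D$ intervals of equal length. Its $D$ values are uncorrelated and have variance one, so in the Gaussian case they are independent. This and the central limit theorem in $\mathbb R^D$ prove the first statement.

In the second statement $\mathsf Ee^{sF(x)}\le e^{s^2/2}$ for all $x$ and $s$. For fixed $x_1,\dots,x_m$, there are at most $2P_*$ distinct variables among the $\pm F(x_j)$. Hence
$$\mathsf E\max_j|F(x_j)|\le s^{-1}\log(2P_*)+s/2,\qquad s>0.$$
Optimize in $s$ and integrate over the points.

For the third statement, note that $\mathsf E|\lambda_F(s)-Q(s)|\le\sqrt{Q(s)/D}$. By (2), $\|F\|_{m,\infty}$ converges in probability to
$$\int_0^\infty\big(1-(1-Q(s))^m\big)ds\le t-\frac1t+m\int_{t-1/t}^\infty Q(s)\,ds\le t-\frac{1-CmQ(t)}t.$$
This is less than $t$ if $c$ is small. $\square$

Since $-\log(1-Q(t))\sim Q(t)$ as $t\to\infty$, the coefficient $1$ of $DQ(t)$ in (6) cannot be increased, even if the common law of the $\xi_i$ is prescribed. The constant $\sqrt2$ in (8) is also best possible. Taking $k=\lfloor D^{2p/(1-2p)}\rfloor$ and $m\ge n$ gives $B\le R^p$ and $\log D\sim(1-2p)\log R$. So the value $\sqrt{2(1-2p)}$ cannot be exceeded in (5).

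These statements concern the class (a)–(c). We do not assert a matching bound for every individual system, or that the error term $\Delta_m$ is optimal.

## 4. APPLICATIONS

The accuracy of (6) is enough to bound the uniform norm from below on the scale of the fluctuations of a Gaussian maximum.

**Corollary 2.** *Consider a sequence of polynomials (1) satisfying (a)–(c), with fixed $M$ and $r$ and with $D\to\infty$. Define $t_D$ by $DQ(t_D)=1$. Then, for every real $s$,*
$$\limsup\mathsf P\{\|F\|_\infty\le t_D+s/t_D\}\le\exp(-e^{-s}).$$

**Proof.** By (3), $t_D^2=2\log D-\log\log D+O(1)$. So $t=t_D+s/t_D$ is admissible in Theorem 1 for large $D$. By (10), $DQ(t)\to e^{-s}$. $\square$

Equality holds for the Gaussian example of Section 3. The next application is an almost sure estimate of Salem–Zygmund type with a second-order term.

**Corollary 3.** *Let $\{f_i\}_1^\infty$ be a real orthonormal system bounded in $L_r$, $r>2$, and let $\{\xi_i\}_1^\infty$ satisfy (c). Then almost surely, for all large $n$,*
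$$\Big\|\sum_{i=1}^n\xi_if_i\Big\|_\infty^2>n\,(2\log n-3\log\log n-2).$$

**Proof.** Here $D=n$. For $t^2=2\log n-3\log\log n-2$, formula (3) gives $nQ(t)\sim(e/\sqrt\pi)\log n$. Since $e/\sqrt\pi>1$, the bounds (6) with $m=\infty$ are summable in $n$. The Borel–Cantelli lemma completes the proof. $\square$

Finally, Theorem 1 bounds the number of sign vectors with a small Hadamard transform. For the Walsh matrix these are the Boolean functions of high nonlinearity; see [13] and [3] for the behaviour of a random Boolean function.

**Corollary 4.** *Let $\mathcal H$ be an $n\times n$ Hadamard matrix, $z\in\mathbb R^n$ and $2\le t\le\sqrt{2\log n}$. The number of $\epsilon\in\{-1,1\}^n$ with $\|\mathcal H\epsilon-z\|_\infty\le t\sqrt n$ is at most*
$$2^n\exp\big(-(1-Ct^{-1/2})\,nQ(t)\big),$$
*where $C$ is an absolute constant.*

**Proof.** Regard the columns of $\mathcal H$ as functions on $\{1,\dots,n\}$ with the uniform measure. Apply Theorem 1 with random signs, $a_i=n^{-1/2}$, $h=-z/\sqrt n$ and $m=\infty$. $\square$
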